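# Resolution of generative model representations in the data kernel perspective space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data kernel perspective space represents generative models as points by applying raw stress multidimensional scaling to distances between their averaged responses. With $r$ replicates per query, sampling noise keeps these distances above a floor of order $r^{-1/2}$, however many queries are used. We ask how similar two models can be before the embedding misrepresents the distance between them. When the embedding dimension matches the collection, we bound this resolution above and below in terms of an inverse-distance potential of the models. For large populations of intrinsic dimension $\alpha$, it has order $r^{-1/(2-2\alpha)}$ if $\alpha<1$, is exponentially small in $\sqrt r$ if $\alpha=1$, and vanishes at a finite value of $r$ if $\alpha>1$. For curves we find the exact constant in the exponent. For $\alpha<2$, one superfluous embedding dimension restores the floor.

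## 1 Introduction

The *data kernel perspective space* (DKPS) [9] compares black-box generative models through their responses to common queries. Each of $n$ models answers each of $m$ queries $r$ times. The embedded responses are averaged, and multidimensional scaling turns the distances between the averages into one vector per model, its *perspective*. Acharyya, Trosset, Priebe and Helm [1] study consistency of the raw stress perspectives as $r\to\infty$. In their experiments, adding models appears to help more than adding replicates.

As a collection grows, its members acquire close neighbours. Yet even two copies of one model are observed at a distance of order $r^{-1/2}$. This suggests a question: *down to what scale does the DKPS show the distances between models correctly, up to a small relative error?* We call this scale the *resolution*.

One might expect the answer $r^{-1/2}$. In fact it depends on the other models in the collection. With many models, many queries and a matching embedding dimension, we obtain the following.

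| Dimension $\alpha$ of the population | Resolution |
|---|---|
| $\alpha=0$ (finitely many model types) | order $r^{-1/2}$ |
| $0<\alpha<1$ | order $r^{-1/(2-2\alpha)}$ |
| $\alpha=1$ (a curve) | $\exp\{-(\lambda_*+o(1))\sqrt r\}$, with $\lambda_*$ explicit |
| $\alpha>1$ | $0$ for every fixed $r\ge r_0$ |

Two bodies of work are closest to ours. The first concerns consistency and perturbation of multidimensional scaling [1, 3, 4, 14], including concentration bounds for the classical scaling version of the DKPS [2]. Its guarantees for stress minimizers are additive or purely asymptotic, and do not describe distances smaller than the perturbation.

The second concerns the structure of stress minimizers. Buja et al. [6] solve the continuum problem with constant dissimilarities, and Damrich and Kobak [7] show that this solution is stable when noise dominates. Murray and Pickarski [13] show that optimal continuum embeddings do not split an object when the cost for two identical objects is uniquely minimized at distance zero. Finite $r$ violates that hypothesis. Our general lower bound uses an idea found in [5, 7]: the Laplacian of the energy of one point contains a Riesz potential. To our knowledge, the matching upper bound, the transition it reveals, and the critical constant are new.

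Section 2 defines resolution and Section 3 describes the setting. Section 4 states the results, Section 5 gives an example, and Section 6 discusses consequences and limitations. Proofs are in the Appendix.

**Contribution.** We give two-sided finite-sample bounds on the resolution of the raw stress DKPS. They yield a necessary and sufficient condition for a bounded number of replicates to resolve a population at all scales. For curves, the critical case, we determine the exact exponent and the point at which adding models stops improving it.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. Set $u(v)=v/|v|$, with $u(0)=0$. The positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

### 2.2 Raw stress embedding and its resolution

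For a symmetric dissimilarity matrix $D$ of size $n\ge2$, let $\mathrm{MDS}(D)$ be the set of global minimizers of the raw stress [11]

$$\sum_{i\ne j}\big(|y_i-y_j|-D_{ij}\big)^2,\qquad y_1,\dots,y_n\in\mathbb R^d .$$

Throughout, $d\ge2$, and the results hold for every choice of $\widehat\psi\in\mathrm{MDS}(D)$.

Let $\Delta_{ij}$ be the true distances and fix a tolerance $\eta\in(0,1)$. The **resolution** $\mathrm{res}_\eta$ is the least $\ell\ge0$ such that

$$(1-\eta)\Delta_{ij}-\ell\ \le\ |\widehat\psi_i-\widehat\psi_j|\ \le\ (1+\eta)\Delta_{ij}+\ell\qquad\text{for all } i,j .$$

Distances much larger than $\mathrm{res}_\eta$ are thus reproduced with relative error about $\eta$ or less. Resolution zero means that this holds at every scale.

## 3 Description of the setting

Models $f_1,\dots,f_n$ answer each of $m$ queries $r$ times, and a function $g$ maps responses to vectors. Given the models, all responses are independent and replicates are identically distributed. The $l$-th row of $\bar X_i$ is the average embedded response of $f_i$ to query $l$. Let $\mu_i=\mathbb E\bar X_i$, and let $\gamma_{il}$ be the trace of the covariance of one such response. The estimated perspectives are $\widehat\psi\in\mathrm{MDS}(D)$, where

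$$D_{ij}=m^{-1/2}\,\|\bar X_i-\bar X_j\|_F .$$

**Remark 1.** We normalize by $\sqrt m$, as in [2], whereas [1] normalizes by $m$. This only rescales $\widehat\psi$, and it prevents distances between bounded responses from collapsing to zero.

As in [1], each model has a latent vector that describes its limiting distances. We also ask that similar models have similar variability.

**Assumption 1.** There are a constant $K\ge1$, a compact set $\mathcal M\subset\mathbb R^q$ of diameter at most $1$, a $K$-Lipschitz function $\gamma:\mathcal M\to[1/K,K]$, vectors $\phi_i\in\mathcal M$ and numbers $B_m\to0$ such that $|g|\le K$ and, with $\Delta_{ij}=|\phi_i-\phi_j|$,

$$\Big|m^{-1/2}\|\mu_i-\mu_j\|_F-\Delta_{ij}\Big|\le B_m,\qquad \Big|\frac1m\sum_{l=1}^m\gamma_{il}-\gamma(\phi_i)\Big|\le B_m\qquad\text{for all }i,j.$$

For fixed $r$, the matrix $D$ concentrates around inflated distances. Define

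$$\delta_{ij}=\Big(\Delta_{ij}^2+\frac{\gamma(\phi_i)+\gamma(\phi_j)}{r}\Big)^{1/2},\qquad \zeta=\max_{i\ne j}|D_{ij}-\delta_{ij}| .$$

**Lemma 1.** *Under Assumption 1, suppose $\log n\le m$ and $B_m\le 1/(2K)$. With probability at least $1-2n^{-2}$,*

$$\zeta\le C\Big(B_m+\sqrt{\frac{\log n}{mr}}\Big),$$

*where $C$ depends only on $K$.*

More queries therefore remove $\zeta$, but leave the floor $\delta_{ij}\ge\sqrt{2/(Kr)}$. Assumption 1 is in force from now on.

## 4 Resolution of estimated model embeddings

We first fix $n$ and $r$, then let $n$ grow, and finally let both grow.

### 4.1 Fixed set of models and fixed number of replicates

Even without noise, fine resolution requires that the models nearly fit in $\mathbb R^d$. We also require that they use all $d$ dimensions.

**Assumption 2.** We have $d\le q$. Writing points of $\mathcal M$ as $\phi=(x,z)\in\mathbb R^d\times\mathbb R^{q-d}$:

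1. for some $\theta\in[0,1]$, $|z-z'|\le\theta|x-x'|$ on $\mathcal M$;
2. the empirical covariance of $x_1,\dots,x_n$ is at least $I/K$.

The main case is $d=q$ and $\theta=0$. Define the *potential* of the collection and its inverse by

$$U_n(\ell)=\max_i\frac1n\sum_{k\ne i}\frac1{\Delta_{ik}+\ell},\qquad \Lambda_n(t)=\inf\{\ell>0:U_n(\ell)\le t\}.$$

We read $\theta U_n(\theta)$ as $0$ when $\theta=0$.

**Theorem 1.** *There are $c_0,C_0>0$, depending only on $K$ and $\eta$, with the following property. If Assumption 2 holds, $\theta U_n(\theta)\le c_0$, and $\zeta\le1/(K\sqrt r)$, then*

$$\Lambda_n(C_0\sqrt r)\ \le\ \mathrm{res}_\eta\ \le\ 2\Lambda_n(c_0\sqrt r)+C_0\zeta .$$

*The lower bound requires only the condition on $\zeta$, and holds for every local minimizer in every dimension $d\ge2$.*

The resolution is thus the scale at which the potential reaches a multiple of $\sqrt r$. Informally, the inflated distances to model $k$ drive two perspectives near model $i$ apart with strength at most about $r^{-1/2}/\Delta_{ik}$. The collection as a whole holds them together with strength of order one.

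### 4.2 Growing set of models and fixed number of replicates

Let the $\phi_i$ be independent draws from a distribution $\mathcal P$ with support $\mathcal M$. In this subsection $r$ is fixed and $n,m\to\infty$ with $\log n=o(m)$. Put

$$U_{\mathcal P}(\ell)=\sup_{\phi\in\mathcal M}\int\frac{\mathcal P(d\phi')}{|\phi-\phi'|+\ell}\quad(\ell\ge0),\qquad \Lambda_{\mathcal P}(t)=\inf\{\ell>0:U_{\mathcal P}(\ell)\le t\}.$$

**Assumption 3.** We have $d\le q$, part 1 of Assumption 2 holds, the covariance of $x$ under $\mathcal P$ strictly exceeds $I/K$, and either $\theta=0$ or $\theta U_{\mathcal P}(\theta)<c_0$.

When $d=q$, this holds for a suitable $K$ whenever $\mathcal M$ lies in no hyperplane.

**Theorem 2.** *Under Assumption 3,*

$$\Lambda_{\mathcal P}(C_0\sqrt r)-o_P(1)\ \le\ \mathrm{res}_\eta\ \le\ 2\Lambda_{\mathcal P}(c_0\sqrt r)+o_P(1).$$

*Hence $\mathrm{res}_\eta\to^P0$ for some fixed $r$ if and only if $U_{\mathcal P}(0)<\infty$. The convergence holds when $\sqrt r\ge U_{\mathcal P}(0)/c_0$ and fails when $\sqrt r<U_{\mathcal P}(0)/C_0$.*

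Call $\mathcal P$ *$\alpha$-regular* if every ball of radius $t\le1$ centred in $\mathcal M$ has mass between $ct^\alpha$ and $Ct^\alpha$. A distribution with finite support is $0$-regular. A continuous positive density on a compact $\alpha$-dimensional submanifold is $\alpha$-regular.

**Corollary 1.** *Let $\mathcal P$ be $\alpha$-regular and satisfy Assumption 3. There are $r_0,c,C$, depending only on $\mathcal P,K,\eta$, such that for each fixed $r\ge r_0$, with high probability,*

$$\begin{aligned}
c\,r^{-1/(2-2\alpha)}\le\ &\mathrm{res}_\eta\le C\,r^{-1/(2-2\alpha)} &&\text{if }0\le\alpha<1,\\
e^{-C\sqrt r}\le\ &\mathrm{res}_\eta\le e^{-c\sqrt r} &&\text{if }\alpha=1,\\
&\mathrm{res}_\eta\le C\Big(\frac1{n\sqrt r}+\sqrt{\frac{\log n}{mr}}+B_m\Big) &&\text{if }\alpha>1 .
\end{aligned}$$

Above dimension one, the floor $r^{-1/2}$ is divided by the number of models. This term is unavoidable for a collection containing two copies of one model. There $U_n(\ell)\ge1/(n\ell)$, so Theorem 1 gives $\mathrm{res}_\eta\ge1/(C_0n\sqrt r)$.

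The gain can be lost by choosing $d$ too large.

**Theorem 3.** *Let $d>q$ and let $\mathcal P$ be $\alpha$-regular with $\alpha<2$. There are $\eta_0>0$ and $r_0$ such that, for every $\eta\le\eta_0$ and every fixed $r\ge r_0$, with high probability $\mathrm{res}_\eta>\eta_0\,r^{-1/2}$.*

### 4.3 Growing set of models and growing number of replicates

The critical dimension is that of one-parameter families of models. Let $d=q$, and let $\mathcal M$ be a compact connected embedded $C^1$ curve, possibly with endpoints, that lies in no hyperplane. Let the $\phi_i$ be independent draws from $\mathcal P$, which has a continuous positive density $\rho$ with respect to arc length. Write $\Pi(\phi)$ for the orthogonal projection onto the normal space at $\phi$, and set

$$A(\phi)=\int u(\phi-\phi')\,u(\phi-\phi')^{T}\,\mathcal P(d\phi'),\qquad w(\phi)=2\rho(\phi)\sqrt{2\gamma(\phi)},$$

$$\lambda_*=\max\{\lambda:\ \lambda\,w(\phi)\,\Pi(\phi)\preceq A(\phi)\text{ for all }\phi\in\mathcal M\}.$$

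The matrix $A$ is continuous and positive definite, so $0<\lambda_*<\infty$.

**Theorem 4.** *Let $r\to\infty$ with $(\log n)/\sqrt r\to\nu\in(0,\infty]$, and put $\lambda_\nu=\min(\nu,\lambda_*)$. Suppose that $m$ grows fast enough that $B_m+\sqrt{(\log n)/m}\le e^{-\lambda_\nu\sqrt r}$. Then, for every $\eta\in(0,1)$,*

$$\frac{1}{\sqrt r}\,\log\frac1{\mathrm{res}_\eta}\ \to^P\ \min(\nu,\lambda_*).$$

On the logarithmic scale, the resolution improves like $1/n$ until $n$ reaches $e^{\lambda_*\sqrt r}$, and then stops improving. The exponent does not depend on the tolerance.

## 5 Example

Take three base models. Suppose that, for each query, their mean responses form an equilateral triangle of side $1$ and each response has total variance $\gamma_0>0$. Consider models that route each call to a base model at random, with fixed probabilities. Their latent vectors fill a triangle, which we centre at the origin of $\mathbb R^2$. Assumption 1 holds with $B_m=0$ and $\gamma(\phi)=\gamma_0+\frac13-|\phi|^2$. Take $d=2$.

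* If the population consists of copies of the three base models, the resolution has order $r^{-1/2}$.
* If it is uniform on the triangle, the resolution tends to zero for each fixed $r\ge r_0$.
* If it is uniform on a centred circle of radius $R$, then $\gamma$ is constant there. Chords from a point have uniformly distributed directions, so $A=I/2$. Theorem 4 with $\nu=\infty$ gives
$$\mathrm{res}_\eta=\exp\Big\{-(1+o_P(1))\,\frac{\pi R}{2}\sqrt{\frac r{2\gamma}}\Big\}.$$
With $d=3$ and small $\eta$, the same circle has resolution at least $c\,r^{-1/2}$, by Theorem 3.

## 6 Discussion

Resolution controls local inference. If $\widehat\psi_j$ is the nearest neighbour of $\widehat\psi_i$, the definition gives

$$(1-\eta)\Delta_{ij}\le(1+\eta)\min_{k\ne i}\Delta_{ik}+2\,\mathrm{res}_\eta .$$

In the setting of Corollary 1 with $\alpha>1$, nearest-neighbour prediction of any continuous function of $\phi$ is therefore consistent with $r$ fixed. The existing guarantee for this predictor [10] fixes the queries and requires $r\gg n^3$.

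Our lower bounds concern the raw stress estimator of [1] and are not information-theoretic. One can instead deflate distances before embedding them [12]. In classical scaling, double centring removes the inflation apart from a diagonal term. Our results identify when raw stress removes the floor unaided.

The upper bounds concern global minimizers and populations that nearly fit in $\mathbb R^d$. We have not proved a lower bound matching the term $\zeta$. We also do not know whether Theorem 3 extends to $\alpha\ge2$, where pairs at distance of order $r^{-1/2}$ no longer dominate the stress.

## References

[1] A. Acharyya, M. W. Trosset, C. E. Priebe, H. S. Helm. Consistent estimation of generative model representations in the data kernel perspective space. arXiv:2409.17308.

[2] A. Acharyya, J. Agterberg, Y. Park, C. E. Priebe. Concentration bounds on response-based vector embeddings of black-box generative models. arXiv:2511.08307.

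[3] E. Arias-Castro, A. Javanmard, B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR* 21, 2020.

[4] E. Arias-Castro, S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

[5] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.

[6] A. Buja, B. F. Logan, J. A. Reeds, L. A. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.* 22, 1994.

[7] S. Damrich, D. Kobak. Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985.

[8] J. de Leeuw. Differentiability of Kruskal's stress at a local minimum. *Psychometrika* 49, 1984.

[9] H. Helm, B. Duderstadt, Y. Park, C. E. Priebe. Tracking the perspectives of interacting language models. *EMNLP*, 2024.

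[10] H. Helm, B. Johnson, C. E. Priebe. Query-efficient model evaluation using cached responses. arXiv:2605.07096.

[11] J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika* 29, 1964.

[12] K. Li, Y. Kluger, B. Landa. Euclidean distance deflation under high-dimensional heteroskedastic noise. Preprint, 2025.

[13] R. Murray, A. Pickarski. On probabilistic embeddings in optimal dimension reduction. arXiv:2408.02433.

[14] M. W. Trosset, C. E. Priebe. Continuous multidimensional scaling. arXiv:2402.04436.

[15] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

## A Proofs of lemmas and theorems

Write $\varepsilon=r^{-1/2}$, $y_i=\widehat\psi_i$ and $b_{ik}=y_i-y_k$. The diagonal of $D$ does not enter the stress, so we reset $D_{kk}=\delta_{kk}$. Since $\delta_{ik}$ is the norm of the vector $\big(\Delta_{ik},\ \varepsilon\sqrt{\gamma(\phi_i)+\gamma(\phi_k)}\big)$,

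$$\max(\Delta_{ik},c\varepsilon)\le\delta_{ik}\le\Delta_{ik}+C\varepsilon,\qquad|\delta_{ik}-\delta_{jk}|\le C\Delta_{ij}.\tag{1}$$

**Proof of Lemma 1.** Fix $i\ne j$. Let $v_l$ be row $l$ of $\mu_i-\mu_j$, let $v_l+Z_l$ be row $l$ of $\bar X_i-\bar X_j$, and put $V^2=\frac1m\sum_l|v_l|^2$. Then

$$D_{ij}^2-\mathbb ED_{ij}^2=\frac2m\sum_l v_l\cdot Z_l+\frac1m\sum_l\big(|Z_l|^2-\mathbb E|Z_l|^2\big).$$

Let $t=4\log n\le4m$. The first term is a sum of $2mr$ independent centred variables, those for query $l$ being bounded by $4K|v_l|/(mr)$. By Hoeffding's inequality, its modulus is at most $CV\varepsilon\sqrt{t/m}$, except with probability $2e^{-t}$.

Next, $\mathbb E|Z_l|\le C\varepsilon$, and the bounded differences inequality shows that $|Z_l|/\varepsilon$ has sub-Gaussian norm at most $C$. By Bernstein's inequality, the second term has modulus at most $C\varepsilon^2\sqrt{t/m}$, except with probability $2e^{-t}$.

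The number $\tilde\delta=(\mathbb ED_{ij}^2)^{1/2}$ satisfies $\tilde\delta^2=V^2+\frac{\varepsilon^2}m\sum_l(\gamma_{il}+\gamma_{jl})$. Hence $\tilde\delta\ge\max(V,c\varepsilon)$ and $|\tilde\delta-\delta_{ij}|\le CB_m$. It follows that $|D_{ij}-\tilde\delta|\le|D_{ij}^2-\tilde\delta^2|/\tilde\delta\le C\varepsilon\sqrt{t/m}$. A union bound over pairs finishes the proof. ∎

### A.1 Fixed set of models and fixed number of replicates

Here $\zeta\le\varepsilon/K$. Since $\delta_{ik}\ge\varepsilon\sqrt{2/K}$, all entries satisfy $D_{ik}\ge c\varepsilon$.

**Lemma 2.** *At a local minimizer the $y_i$ are distinct, and for each $i$,*

$$\sum_k\big(b_{ik}-D_{ik}u(b_{ik})\big)=0,\tag{2}$$

$$\frac1n\sum_{k\ne i}\frac{D_{ik}}{|b_{ik}|}\big(I-u(b_{ik})u(b_{ik})^T\big)\preceq I.\tag{3}$$

**Proof.** The point $y_i$ locally minimizes $F_i(y)=\sum_{k\ne i}(|y-y_k|-D_{ik})^2$. Distinctness is due to de Leeuw [8]: if $y_i=y_k$, then for a unit vector $v$ and small $t>0$,

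$$F_i(y_i+tv)+F_i(y_i-tv)-2F_i(y_i)\le2nt^2-4D_{ik}t<0.$$

So $F_i$ is smooth at $y_i$. Its gradient vanishes, giving (2), and its Hessian is positive semidefinite, giving (3). ∎

**Proof of Theorem 1, lower bound.** Taking the trace in (3) gives

$$\frac1n\sum_{k\ne i}\frac{D_{ik}}{|b_{ik}|}\le\frac d{d-1}\le2.$$

For $\ell>\mathrm{res}_\eta$ we have $|b_{ik}|\le2(\Delta_{ik}+\ell)$. Since $D_{ik}\ge c\varepsilon$, this yields $U_n(\ell)\le C_0\sqrt r$. ∎

Now impose Assumption 2. Put

$$a_{ik}=x_i-x_k,\qquad s_{ik}=\max(|a_{ik}|,|b_{ik}|),\qquad\chi=\varepsilon+\theta .$$

Then $|a_{ik}|\le\Delta_{ik}\le(1+\theta)|a_{ik}|$ and $\big|D_{ik}-|a_{ik}|\big|\le C\chi$. We start with a coarse bound, obtained by Procrustes alignment and trilateration in the manner of [3].

**Lemma 3.** *After a rigid motion of the global minimizer, $\max_i|y_i-x_i|\le C\chi$.*

**Proof.** Centre both configurations, and write them as matrices $X,Y\in\mathbb R^{n\times d}$. By (2), $|y_i|\le\max_kD_{ik}\le C$. Comparing the stress of $Y$ with that of $X$ gives $\sum_{i,k}(|b_{ik}|-|a_{ik}|)^2\le Cn^2\chi^2$. By boundedness, the same holds for the squared distances. Double centring then gives $\|YY^T-XX^T\|_F\le Cn\chi$.

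Lemma 5.4 of [15] states that

$$\min_{W\text{ orthogonal}}\|YW-X\|_F^2\le\frac{\|YY^T-XX^T\|_F^2}{2(\sqrt2-1)\,\sigma_d(X)^2},$$

where $\sigma_d(X)$ is the least singular value. Here $\sigma_d(X)^2\ge n/K$. After applying $W$, the errors $e_k=y_k-x_k$ therefore satisfy $\frac1n\sum_k|e_k|^2\le C\chi^2$.

Fix $i$. Global minimality gives $F_i(y_i)\le F_i(x_i)\le Cn\chi^2$. Hence the left side of

$$|b_{ik}|^2-|a_{ik}|^2=(|y_i|^2-|x_i|^2)-2e_i\cdot x_k+e_k\cdot(y_k+x_k-2y_i)$$

has mean square over $k$ at most $C\chi^2$. So does the last term on the right. The variance over $k$ of $2e_i\cdot x_k$ is therefore at most $C\chi^2$. It is also at least $4|e_i|^2/K$. ∎

We keep this alignment. Define $A_i=\frac1n\sum_ku(a_{ik})u(a_{ik})^T$. Because $|a_{ik}|\le1$, we have $A_i\succeq\frac1n\sum_ka_{ik}a_{ik}^T\succeq I/K$.

For a given pair $i\ne j$, abbreviate

$$a=a_{ij},\quad b=b_{ij},\quad s=s_{ij},\quad t_k=|a_{ik}|,\quad u_k=u(a_{ik}),\quad E_k=u(b_{ik})-u(b_{jk}).$$

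We use three elementary estimates. First, for $\ell\ge s$,

$$\frac1n\sum_k\frac1{t_k+\ell}\le6\,U_n(\ell),\tag{4}$$

since the term $k=i$ is at most twice the term $k=j$, and $\Delta_{ik}\le2t_k$.

Second, $b_{jk}=b_{ik}-b$ and $|u(p)-u(p')|\le\min(2,\,2|p-p'|/|p|)$. Therefore

$$|E_k|\le\frac{8s}{t_k+s}\qquad\text{if }t_k\le s\text{ or }|b_{ik}|\ge t_k/2.\tag{5}$$

Third, the derivative of $u$ at $p$ is $(I-u(p)u(p)^T)/|p|$, and its second derivative is $O(|p|^{-2})$. If $|b_{ik}-a_{ik}|+s\le t_k/2$, integration along the segment from $b_{jk}$ to $b_{ik}$ gives

$$E_k=\frac{(I-u_ku_k^T)\,b}{t_k}+O\Big(\frac{s\,(|b_{ik}-a_{ik}|+s)}{t_k^2}\Big).\tag{6}$$

The next lemma expresses the error in one pair through the models near it.

**Lemma 4.** *There is $C_1\ge2$, depending only on $K$, such that for $M\ge C_1(s+\chi)$,*

$$A_i(b-a)=\frac1n\sum_{k:\,t_k<M}D_{ik}E_k+O\big(sM\,U_n(M)+\zeta\big).$$

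**Proof.** Subtracting (2) for $j$ from (2) for $i$ gives $\sum_kG_k=0$, where

$$G_k=b-(D_{ik}-D_{jk})\,u(b_{jk})-D_{ik}E_k .$$

If $t_k<M$, then (1) gives $G_k=-D_{ik}E_k+O(s+\zeta)$. As $|b-a|\le2s$, we may write this as

$$G_k=u_ku_k^T(b-a)-D_{ik}E_k+O(s+\zeta).$$

Now let $t_k\ge M$. By Lemma 3 we can choose $C_1$ so that $|b_{ik}-a_{ik}|+s\le M/2$. Then $u(b_{jk})=u_k+O(M/t_k)$ and $D_{ik}=t_k+O(M)$. By (6),

$$D_{ik}E_k=(I-u_ku_k^T)\,b+O(sM/t_k).$$

Moreover,

$$\delta_{ik}^2-\delta_{jk}^2=2t_k\,u_k\cdot a+O(s^2+\theta^2st_k+\varepsilon^2s)=2t_k\,u_k\cdot a+O(sM).$$

The sum $\delta_{ik}+\delta_{jk}$ equals $2t_k+O(M)$ and is at least $t_k$. Dividing gives $D_{ik}-D_{jk}=u_k\cdot a+O(sM/t_k+\zeta)$. Altogether,

$$G_k=u_ku_k^T(b-a)+O(sM/t_k+\zeta).$$

In both cases the error is $O\big(sM/(t_k+M)+\zeta\big)$. Average over $k$ and apply (4). ∎

**Proof of Theorem 1, upper bound.** Call a pair *bad* if $|b_{ij}-a_{ij}|>\eta s_{ij}/4$. A pair that is not bad satisfies $|b_{ij}-a_{ij}|\le\eta|a_{ij}|/3$. Also $U_n(\theta)\ge1/4$, so $\theta\le4c_0\le\eta/2$ for small $c_0$. Such a pair therefore satisfies $\big||b_{ij}|-\Delta_{ij}\big|\le\eta\Delta_{ij}$.

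If there is no bad pair, then $\mathrm{res}_\eta=0$. Otherwise let $(i,j)$ be a bad pair with the largest value $s$ of $s_{ij}$. Then $\mathrm{res}_\eta\le2s$, and Lemma 3 gives $s\le C\chi$.

Take $M=C_1(s+\chi)$. Since $\max(s,\theta)\le M\le C(\varepsilon+\theta)$ and $U_n$ is decreasing,

$$MU_n(M)\le C\big(\varepsilon U_n(s)+\theta U_n(\theta)\big).$$

If $t_k>s$, then $(i,k)$ is not bad, by maximality. Hence (5) holds for every $k$. Using $D_{ik}\le2t_k+C\varepsilon$ and (4),

$$\frac1n\sum_{t_k<M}D_{ik}|E_k|\le16s\,\frac{\#\{k:t_k<M\}}n+C\varepsilon s\,U_n(s)\le Cs\big(MU_n(M)+\varepsilon U_n(s)\big).$$

On the other hand, $|A_i(b-a)|\ge\eta s/(4K)$. Lemma 4 now gives

$$1\le C_2\big(\varepsilon U_n(s)+\theta U_n(\theta)+\zeta/s\big),$$

with $C_2$ depending only on $K$ and $\eta$. Choose $c_0<1/(3C_2)$. Then either $U_n(s)>c_0\sqrt r$, so that $s\le\Lambda_n(c_0\sqrt r)$, or else $s<\zeta/c_0$. ∎

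### A.2 Growing set of models and fixed number of replicates

**Proof of Theorem 2.** Fix $\ell>0$. The kernel $(|\phi-\phi'|+\ell)^{-1}$ is continuous on the compact set $\mathcal M^2$, and the sample becomes dense in $\mathcal M$. The uniform law of large numbers gives $U_n(\ell)\to U_{\mathcal P}(\ell)$ almost surely. Since $U_{\mathcal P}$ is strictly decreasing on $(0,\infty)$, it follows that $\Lambda_n(t)\to\Lambda_{\mathcal P}(t)$ for each $t>0$.

By Lemma 1, $\zeta\to^P0$. The hypotheses of Theorem 1 thus hold with high probability, and the two bounds follow. Finally, monotone convergence shows that $\Lambda_{\mathcal P}(t)=0$ exactly when $U_{\mathcal P}(0)\le t$. ∎

**Proof of Corollary 1.** We have

$$\int\frac{\mathcal P(d\phi')}{|\phi-\phi'|+\ell}=\int_0^\infty\frac{\mathcal P\{\phi':|\phi-\phi'|\le t\}}{(t+\ell)^2}\,dt .$$

For $\ell\le1$, this has order $\ell^{\alpha-1}$ if $\alpha<1$, order $\log(2/\ell)$ if $\alpha=1$, and order $1$ if $\alpha>1$. Theorem 2 gives the first two cases.

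For $\alpha>1$, choose $\beta\in(1/\alpha,1)$. The probability that some $\phi_i$ has $N$ other sample points within distance $n^{-\beta}$ is at most $n(Cn^{1-\alpha\beta})^N$. This tends to zero for a large constant $N$.

Given $\phi_i$, the variables $\Delta_{ik}^{-1}\mathbf 1\{\Delta_{ik}>n^{-\beta}\}$, $k\ne i$, are independent, lie in $[0,n^\beta]$, and have mean at most $U_{\mathcal P}(0)$. By Chernoff's bound, their sum exceeds $2nU_{\mathcal P}(0)$ with probability at most $\exp(-cn^{1-\beta})$. So, with high probability,

$$U_n(\ell)\le \frac N{n\ell}+2U_{\mathcal P}(0)\qquad\text{for all }\ell>0.$$

If $c_0\sqrt r\ge4U_{\mathcal P}(0)$, then $\Lambda_n(c_0\sqrt r)\le2N/(c_0n\sqrt r)$. Apply Theorem 1 and Lemma 1. ∎

**Proof of Theorem 3.** The excess $R_{ij}=\delta_{ij}-\Delta_{ij}$ lies between constant multiples of $\varepsilon^2/(\Delta_{ij}+\varepsilon)$. Put $S=\mathbb ER_{12}^2$. Regularity and summation over dyadic shells give, for $T\ge1$,

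$$S\ge c\,\varepsilon^{2+\alpha},\qquad\mathbb E\big[R_{12}^2\mathbf 1\{\Delta_{12}>T\varepsilon\}\big]\le CT^{\alpha-2}\varepsilon^{2+\alpha}.$$

Choose $T$ so that the second quantity is at most $S/10$. Then choose $\eta_0$ so that $\eta_0(\Delta_{ij}+\varepsilon)\le R_{ij}/10$ whenever $\Delta_{ij}\le T\varepsilon$. Neither choice depends on $r$.

Suppose $\mathrm{res}_\eta\le\eta_0\varepsilon$ with $\eta\le\eta_0$. Then $\delta_{ij}-|b_{ij}|\ge0.9R_{ij}$ whenever $\Delta_{ij}\le T\varepsilon$. By the law of large numbers for U-statistics, the average of $(|b_{ij}|-\delta_{ij})^2$ over pairs is at least $0.729S-o_P(1)$.

We construct a better configuration. Write $\gamma_i=\gamma(\phi_i)$ and put

$$y_i'=\big(\phi_i,\ \pm\varepsilon\sqrt{\gamma_i/2},\ 0,\dots,0\big)$$

with independent fair signs. For equal signs, $|y_i'-y_j'|$ lies in $[\Delta_{ij},\delta_{ij}]$. For opposite signs,

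$$|y_i'-y_j'|^2=\delta_{ij}^2-\tfrac12\varepsilon^2\big(\sqrt{\gamma_i}-\sqrt{\gamma_j}\big)^2,$$

so $|y_i'-y_j'|=\delta_{ij}+O(\varepsilon^2)$, because $\sqrt\gamma$ is Lipschitz. Some choice of signs therefore has average stress, relative to $\delta$, at most $S/2+C\varepsilon^4+o_P(1)$. Since $\alpha<2$, this is at most $0.6S+o_P(1)$ for $r\ge r_0$.

Replacing $\delta$ by $D$ changes the square root of each average stress by at most $\zeta=o_P(1)$. With high probability, this contradicts the minimality of $y$. ∎

### A.3 Growing set of models and growing number of replicates

**Proof of Theorem 4.** Here $x_i=\phi_i$ and $\theta=0$. Enlarge $K$ so that Assumption 3 holds, and put $M=\sqrt\varepsilon$. Constants may depend on $\mathcal P$, and $o(1)$ terms are uniform in all indices.

*Step 1: the sample.* Fix any $\lambda'\in(0,\nu)$. With high probability, Assumption 2 holds, together with the following.

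* (a) $\zeta\le Ce^{-\lambda_\nu/\varepsilon}$.
* (b) $A_i=A(\phi_i)+o(1)$ for all $i$.
* (c) Every arc $J$ of length at least $e^{-\lambda'/\varepsilon}$ contains $(1+o(1))\,n\mathcal P(J)$ sample points.

Item (a) is Lemma 1. Item (b) follows from Hoeffding's inequality given $\phi_i$ and a union bound. For (c), cut $\mathcal M$ into equal arcs of length about $e^{-\lambda''/\varepsilon}$, where $\lambda'<\lambda''<\nu$. Each has expected count at least $e^{c/\varepsilon}$. Apply Chernoff's bound to all of them, and approximate $J$ by unions of them. We work on this event.

*Step 2: the upper bound.* Fix $\lambda\in(0,\lambda_\nu)$, put $\sigma=e^{-\lambda/\varepsilon}$, and use Step 1 with $\lambda'=\lambda$. We show that $\mathrm{res}_\eta\le\sigma$ for large $r$. Note that $\zeta=o(\sigma)$.

On a compact embedded $C^1$ curve, short chords are uniformly close to tangent, and their ratio to arc length tends uniformly to one. By (c), the fraction of sample points within distance $t$ of $\phi_i$ is therefore at most $Ct$ for $t\ge\sigma$. For $\sigma\le t\le M$, it is at most $(2\rho(\phi_i)+o(1))t$.

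The first bound gives $MU_n(M)=O(M\log(1/M))=o(1)$. The second gives, by integration by parts, for smooth positive decreasing $f$ and $\sigma\le s<M$,

$$\frac1n\sum_{s<t_k<M}f(t_k)\le\big(2\rho(\phi_i)+o(1)\big)\Big(sf(s)+\int_s^Mf(t)\,dt\Big).\tag{7}$$

We repeat the argument of Theorem 1 with a tolerance that depends on the scale:

$$\omega(t)=\frac\eta8\Big(\frac\sigma t\Big)^{L\varepsilon},\qquad t\ge\sigma .$$

The constant $L$ is chosen below. Since $\sigma^{L\varepsilon}=e^{-\lambda L}$ and all $s_{ij}$ are bounded, $\omega(s_{ij})\ge\omega_1$ for some $\omega_1>0$ independent of $r$.

Call a pair *bad* if $s_{ij}\ge\sigma$ and $|b_{ij}-a_{ij}|>\omega(s_{ij})s_{ij}$. If no pair is bad, then $\mathrm{res}_\eta\le\sigma$. Otherwise take a bad pair $(i,j)$ with maximal $s=s_{ij}$. Lemma 3 gives $s\le C\varepsilon/\omega_1$, so Lemma 4 applies with our $M$:

$$A_i(b-a)=\frac1n\sum_{t_k<M}D_{ik}E_k+o(s).\tag{8}$$

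For $t_k>s$, maximality gives $|b_{ik}-a_{ik}|\le2\omega(t_k)t_k\le t_k/4$. So (5) holds for all $k$.

By (1), $D_{ik}=\delta_{ii}+O(t_k+\zeta)$. Replacing $D_{ik}$ in (8) by $\delta_{ii}=\varepsilon\sqrt{2\gamma(\phi_i)}$ therefore costs $O(sM+\zeta)=o(s)$. The terms with $t_k\le4s$ then contribute $O(\varepsilon s)$. For the remaining terms, (6) gives, with $\Pi=\Pi(\phi_i)$,

$$E_k=\frac{\Pi b+o(s)}{t_k}+O\Big(\frac{s\,\omega(t_k)}{t_k}+\frac{s^2}{t_k^2}\Big).$$

Apply (7) to $f(t)=1/t$, to $f(t)=\omega(t)/t$ and to $f(t)=s/t^2$. With all sums over $4s<t_k<M$, we get

$$\beta:=\frac{\delta_{ii}}n\sum\frac1{t_k}\le\lambda w(\phi_i)+o(1),\qquad\frac{\delta_{ii}}n\sum\frac{\omega(t_k)}{t_k}\le\frac{C\omega(s)}L+o(1),\qquad\frac{\delta_{ii}}n\sum\frac s{t_k^2}=o(1).$$

Also $\Pi a=o(s)$, because $a$ is a short chord. Equation (8) becomes

$$\big|(A_i-\beta\Pi)(b-a)\big|\le\Big(\frac{C_3\,\omega(s)}L+o(1)\Big)s,$$

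where $C_3$ does not depend on $L$.

By the definition of $\lambda_*$, $A-\lambda w\Pi\succeq(1-\lambda/\lambda_*)A$. With (b), this gives $A_i-\beta\Pi\succeq\kappa I$ for large $r$, where $\kappa=(1-\lambda/\lambda_*)/(2K)$. As the pair is bad,

$$\kappa\,\omega(s)\le C_3\,\omega(s)/L+o(1).$$

For $L=2C_3/\kappa$, this contradicts $\omega(s)\ge\omega_1$. The upper bound follows, for every tolerance $\eta$.

*Step 3: the lower bound when $\nu\le\lambda_*$.* Cut $\mathcal M$ into $O(n^{3/2})$ arcs of equal probability and length at most $n^{-3/2}$. By the birthday bound, some arc contains two sample points with high probability. Then $U_n(\ell)\ge1/\big(n(n^{-3/2}+\ell)\big)$, and Theorem 1 gives

$$\mathrm{res}_\eta\ge\frac1{C_0n\sqrt r}-n^{-3/2}=e^{-(\nu+o(1))\sqrt r}.$$

*Step 4: the lower bound when $\nu>\lambda_*$.* Fix $\lambda'\in(\lambda_*,\nu)$, use Step 1 with this value, and put $\sigma'=e^{-\lambda'/\varepsilon}$. We show that $\mathrm{res}_\eta\le\sigma'$ contradicts (3) for large $r$.

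Let $0<\xi<\min(\lambda_*/2,1/10)$ and put $\sigma=e^{-(\lambda_*-\xi)/\varepsilon}$. By Step 2, with tolerance $\xi$ and exponent $\lambda_*-\xi/2$, we may assume that $\mathrm{res}_\xi\le\xi\sigma$. The constants in the $O(\xi)$ terms below are absolute.

By the definition of $\lambda_*$ and continuity, there are a point $\phi_0$, not an endpoint, and a unit vector $v$ such that

$$v^TA(\phi)v<(\lambda_*+\xi)\,w_0\pi_0\tag{9}$$

for all $\phi$ in an arc $J'$ around $\phi_0$. Here $w_0=w(\phi_0)$ and $\pi_0=v^T\Pi(\phi_0)v>0$. Shrink $J'$ so that on it $\rho$ and $\gamma$ are within factors $1\pm\xi$ of $\rho_0=\rho(\phi_0)$ and $\gamma(\phi_0)$.

Let $Q=I-vv^T$. If $\tau$ is the unit tangent at $\phi_0$, then $|Q\tau|^2=1-(v\cdot\tau)^2=\pi_0$. We can thus choose a short arc $J$ in the interior of $J'$, with length $|J|$ and endpoints $p,p'$, such that

$$|Q(p'-p)|^2\ge(1-\xi)\,\pi_0|J|^2.$$

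These choices do not depend on $r$.

Number the sample points of $J'$ consecutively along the curve, so that those in $J$ are $1,\dots,N$, running from $p$ to $p'$. For an integer $h$, put $T_h=h/(n\rho_0)$. We consider only lags with $\sigma'\le T_h\le M$. By (c), $N\le(1+2\xi)n\rho_0|J|$. Also, for $1\le i\le N$, the points $i\pm h$ exist and satisfy $\Delta_{i,i\pm h}\le(1+3\xi)T_h$. The two bounds on the resolution give

$$|b_{i,i\pm h}|\le\begin{cases}(1+O(\xi))\,T_h,&\sigma\le T_h\le M,\\ 4T_h,&\sigma'\le T_h<\sigma.\end{cases}\tag{10}$$

By telescoping and Lemma 3,

$$\sum_{i=1}^N(y_{i+h}-y_i)=\sum_{l=1}^h(y_{N+l}-y_l)=h\,\big(p'-p+o(1)\big).$$

The lag $-h$ gives the same expression with the opposite sign. Jensen's inequality yields

$$\frac1N\sum_{i=1}^N|Qb_{i,i\pm h}|^2\ge(1-O(\xi))\,\pi_0T_h^2.\tag{11}$$

Now evaluate the quadratic form (3) at $v$:

$$\frac1n\sum_{k\ne i}D_{ik}\frac{|Qb_{ik}|^2}{|b_{ik}|^3}\le1 .$$

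We have $D_{ik}=\Delta_{ik}+O(\varepsilon)$ and $b_{ik}=a_{ik}+O(\varepsilon)$. For $\Delta_{ik}>2M$, the summand is therefore $1-(v\cdot u(a_{ik}))^2+o(1)$. These indices make up a fraction $1-o(1)$ of the sample, so they contribute $1-v^TA_iv+o(1)$. All other summands are nonnegative. Keeping those with $k=i\pm h$, and using (b) and (9), we obtain for $1\le i\le N$

$$\frac1n\sum_{h,\pm}D_{i,i\pm h}\frac{|Qb_{i,i\pm h}|^2}{|b_{i,i\pm h}|^3}\le(\lambda_*+\xi)\,w_0\pi_0+o(1).$$

Here $D_{i,i\pm h}\ge(1-O(\xi))\,\varepsilon\sqrt{2\gamma(\phi_0)}$. Average over $i$, and use (10), (11) and $1/(nT_h)=\rho_0/h$. After division by $w_0\pi_0$,

$$(1-O(\xi))\Big(\varepsilon\sum_{\sigma\le T_h\le M}\frac1h+\frac\varepsilon{64}\sum_{\sigma'\le T_h<\sigma}\frac1h\Big)\le\lambda_*+\xi+o(1).$$

Since $n\sigma'\to\infty$, the expression in the large parentheses tends to

$$\lambda_*-\xi+\frac{\lambda'-\lambda_*+\xi}{64}.$$

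This is a contradiction when $\xi$ is small enough in terms of $\lambda_*$ and $\lambda'$. Hence $\mathrm{res}_\eta>e^{-\lambda'\sqrt r}$ with high probability, for every $\lambda'\in(\lambda_*,\nu)$.

Steps 2, 3 and 4 together prove the theorem. ∎
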